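\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Def}{\mathcal{D}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Price}{\operatorname{Price}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Curvature:\\ Sharp Limits of Rewiring in Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curvature-guided rewiring edits a graph in order to remove the negatively curved edges that are blamed for over-squashing in graph neural networks. We determine what this costs. For random regular graphs, and for stochastic block models of large constant degree, raising the Ollivier--Ricci curvature to $-\eps$ while keeping most input edges requires $\Theta(|E|/\eps)$ edges, with absolute constants. The lower bound holds for every rewiring, with no assumption on its degrees or its locality, and virtual nodes attain it. Behind it is a separator theorem for subgraphs of arbitrary graphs with little negative curvature. The same theorem gives a conservation law: when the input has mean degree at least four, adding $O(n)$ edges to a random regular graph reduces its total negative curvature by at most an absolute constant factor. It also shows that a bounded-degree family can be flattened at linear cost if and only if it is hyperfinite. Local rewiring fails at any cost. We prove a sharp inequality between effective resistance and curvature, and deduce that on a random $k$-regular graph, where the minimum curvature is $-2+4/k$, no amount of local edge insertion can raise it above $-2+6/k+o(1)$.
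\end{abstract}

\section{Introduction}

A message-passing graph neural network (GNN) computes along the edges it is given, and a badly shaped graph can stop distant nodes from influencing one another \cite{alon}. Topping et al.\ \cite{topping} attributed this \emph{over-squashing} to negatively curved edges and proposed to edit the graph around them. Many rewiring methods now follow that plan \cite{nguyen,fesser}.

Manir and Oates \cite{manir} recently asked whether curvature-guided rewiring can be put on a formal footing. They show that it terminates whenever some objective strictly decreases, and that it is stable under margin assumptions. These guarantees do not describe the graph at which the process ends. In particular, they leave open whether negative curvature can be removed at all.

A useful rewiring faces three demands. It should keep most input edges, since these carry the label information that node features lack. It should be sparse, since the cost of a layer grows with the number of edges. And it should have little negative curvature. Any two demands are easy to meet, by the input itself, the complete graph or the empty graph. The problem is the trade-off among all three.

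Discrete geometry supplies a first obstruction. Sparse expanders cannot be non-negatively curved \cite{salez,munchsalez}, and non-negatively curved graphs of bounded degree have polynomial growth \cite{bai}. These theorems concern curvature that is non-negative or tends to be so, and they restrict the degrees in a way that a single virtual node already violates. They do not answer the following questions:
\begin{itemize}
\item \textbf{How many edges does it take to raise the curvature to $-\eps$?}
\item \textbf{Can local edits achieve this?}
\item \textbf{Which graphs can be flattened at linear cost?}
\end{itemize}

\subsection{Our Contributions}

\paragraph{(A) A separator theorem without degree assumptions}
If a graph $H$ has few edges and little negative curvature, then every bounded-degree subgraph of $H$ has many of its edges inside small sets (Theorem~\ref{thm:master}). The loss due to curvature is explicit and does not depend on the degrees of $H$.

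\paragraph{(B) The price of curvature}
Total negative curvature can be spread over more edges, but sparse rewiring cannot remove it (Theorem~\ref{thm:conservation}). Reaching curvature $-\eps$ therefore costs $\Theta(|E|/\eps)$ edges, and virtual nodes are optimal up to an absolute constant (Theorem~\ref{thm:price}). On block models of large degree, every optimal rewiring has a node of polynomial degree (Theorem~\ref{thm:hubs}).

\paragraph{(C) A sharp barrier for local rewiring}
We bound the effective resistance of an edge in terms of its curvature, with equality on trees and on complete graphs (Theorem~\ref{thm:resistance}). It follows that local rewiring leaves a linear number of edges with curvature near $-2$, however many edges it inserts (Theorem~\ref{thm:local}).

\paragraph{(D) A necessary and sufficient condition}
A bounded-degree family can be flattened at linear cost exactly when deleting a small fraction of its edges breaks it into bounded pieces (Theorem~\ref{thm:iff}).

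\section{Background and Problem Setup}

\subsection{Graphs and Curvature}

Graphs are finite, simple and unweighted. Write $N(x)$ for the neighbors of $x$ and $d_x$ for its degree. Let $u_x$ be the uniform law on $N(x)$, and let $m_x=\frac12(\delta_x+u_x)$. The curvature of an edge is
\[
\kappa(x,y)=2\bigl(1-W_1(m_x,m_y)\bigr)\in(-2,2],
\]
where $W_1$ is the transportation distance for the graph metric. This is Ollivier's curvature \cite{ollivier} in the normalization of Lin, Lu and Yau \cite{lly,bourne}. An edge that lies on no cycle of length at most five has $\kappa=-2+2/d_x+2/d_y$.

Three other curvatures used in rewiring are at most $\kappa$. They are the non-lazy curvature $1-W_1(u_x,u_y)$, by convexity; the balanced Forman curvature \cite[Theorem 2]{topping}; and the normalized Forman curvature $2(4-d_x-d_y)/(d_x+d_y)$, by \eqref{eq:gain} below. Our impossibility results therefore apply to them too.

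The \emph{total negative curvature} of a graph $H$ is
\[
\Def(H)=\sum_x d_x\,\rho(x),\qquad \rho(x)=\max\Bigl\{0,\ \max_{y\in N(x)}\bigl(-\kappa(x,y)\bigr)\Bigr\}.
\]
It is the analogue of $\int \mathrm{Ric}_-\,d\mathrm{vol}$, which also records the worst direction at each point. If $\kappa\ge-\eps$ on all edges, with $\eps\ge0$, then $\Def(H)\le2\eps|E(H)|$.

\subsection{Rewiring and Its Price}

A \emph{rewiring} of $G$ is any graph $H$ with $V(H)\supseteq V(G)$. It may add nodes, add edges and delete edges, and it may depend on the features and even on the labels. It \emph{keeps} the edges in $E(G)\cap E(H)$. It is \emph{$r$-local} if $V(H)=V(G)$ and every edge of $H$ joins nodes at distance at most $r$ in $G$. Curvature is always computed in $H$. Define
\[
\Price_\eps(G)=\min\bigl\{|E(H)| : H\text{ keeps at least }\tfrac34|E(G)|\text{ edges and has }\kappa\ge-\eps\text{ on every edge}\bigr\}.
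\]

\subsection{Input Graphs}

Throughout, $G_n$ has $n$ nodes and $n\to\infty$. The sequence is \emph{locally sparse} if for every $\alpha>1$ there is $b>0$ such that, for large $n$, every set $U$ of at most $n^b$ nodes spans at most $\alpha|U|$ edges. Graphs of girth $\Omega(\log n)$ are locally sparse by the Moore bound \cite{ahl}.

In a \emph{block model of degree $k$}, labels $y_v$ are drawn independently from a fixed law on a finite set. Given the labels, each pair $uv$ is an edge independently with probability $M(y_u,y_v)/n$. The symmetric matrix $M$ is fixed, and every class has limiting mean degree $k$. Nothing else is assumed about $M$, so the model may be homophilous or heterophilous, and node features are arbitrary. Block models and random regular graphs are locally sparse with high probability (Appendix~\ref{app:random}).

\section{Curvature and Small Sets}

For a graph $F$, let $e_F(U)$ be the number of edges inside $U$, and put
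\[
\varphi_s(F)=\max\Bigl\{\sum_{U}w_U\,e_F(U)\ :\ w_U\ge0,\quad \sum_{U\ni x}w_U\le1\text{ for every node }x\Bigr\},
\]
where $U$ ranges over sets of at most $s$ nodes. This is the number of edges that a fractional partition into sets of size at most $s$ can leave uncut.

\begin{theorem}[Separator theorem]\label{thm:master}
Fix $\Delta\ge1$, $\theta>0$ and $\delta\in(0,1)$. There is $C=C(\Delta,\theta,\delta)$ with the following property. Let $H$ be any graph with at most $Bn$ edges, where $B\ge1$. Let $F$ be a subgraph of $H$ with at most $n$ nodes and maximum degree at most $\Delta$. Put $s=\exp(\exp(CB))$.
\begin{enumerate}
\item[(i)] With $p=\dfrac{2+\theta}{(1+\theta)(3+\theta)}$,
\[
\varphi_s(F)\ \ge\ p\,\Bigl(|E(F)|-\tfrac12\bigl(1+\tfrac{\Delta}{\theta}\bigr)\Def(H)-\delta n\Bigr).
\]
\item[(ii)] If $\eps\ge0$ and $\kappa\ge-\eps$ on $H$, then with $\beta\in(0,1)$ defined by $(1-\beta)^2=\theta\beta$,
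\[
\varphi_s(F)\ \ge\ \beta\,\Bigl(|E(F)|-\bigl(1+\tfrac{\Delta}{\theta}\bigr)\eps|E(H)|-\delta n\Bigr).
\]
\end{enumerate}
If the degrees of $H$ are at most $D\ge2$, one may take $s=D^{CB}$ instead.
\end{theorem}

\paragraph{Proof.} See Appendix~\ref{app:master}.

\paragraph{Interpretation.}
The small sets are level sets of the law of a stopped random walk on $H$. Two observations remove the dependence on the degrees. First, a low-degree node next to a hub pays in negative curvature for its low-degree neighbors, so the walk can be stopped before it reaches a hub. Second, coupled walks at $x$ and $y$ approach each other at rate at least $1/d_x+1/d_y$. We stop a walk at $x$ at the matching rate $\theta/d_x$. Its occupation measure is then dominated by $d_x/\theta$, which is the weight that appears in $\Def(H)$.

\section{The Price of Curvature}

\subsection{Negative Curvature Is Conserved}

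\begin{theorem}[Conservation law]\label{thm:conservation}
Let $(G_n)$ be locally sparse, and let $H_n$ be any rewirings with $o(n\log\log n)$ edges. Suppose that $H_n$ keeps a subgraph of $G_n$ with at least $kn/2$ edges and maximum degree at most $\Delta$, where $k\le\Delta$ are fixed.
\begin{enumerate}
\item[(a)] If $k>3$, then $\displaystyle\Def(H_n)\ge\frac{(k-3)^2}{12\Delta}\,n-o(n)$.
\item[(b)] If $k>2$ and $\kappa\ge-\eps_n$ on $H_n$ with $\eps_n\ge0$, then $\displaystyle\eps_n|E(H_n)|\ge\frac{(k-2)^3}{36\Delta^2}\,n-o(n)$.
\end{enumerate}
\end{theorem}

\paragraph{Proof.} See Appendix~\ref{app:conservation}.

\paragraph{Implication.}
A random $k$-regular graph has $\Def(G)=(2k-4)n+o(n)$. For $k\ge4$, every supergraph with $O(n)$ edges retains an absolute constant fraction of this amount, whatever the constant in $O(n)$. Part (b) shows that a sparse rewiring whose curvature tends to zero from below keeps at most $n+o(n)$ of the $kn/2$ input edges. That is as few as a spanning tree keeps.

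\subsection{Virtual Nodes Are Optimal}

A \emph{virtual node} is a new node joined to every node of $G$ \cite{gilmer}.

\begin{proposition}[Virtual nodes]\label{prop:virtual}
Let $G$ have $n$ nodes and maximum degree at most $\Delta\ge2$. For $\eps\in(0,1)$, adding $\lceil\Delta(1/\eps-1)\rceil$ virtual nodes gives a graph with $\kappa\ge-\eps$ and at most $\Delta n/\eps$ edges. If $n\ge8\Delta$, adding a clique of $\lceil\sqrt{2\Delta n}\,\rceil$ virtual nodes gives $\kappa\ge0$.
\end{proposition}

\begin{theorem}[The price of curvature]\label{thm:price}
There is an absolute constant $k_0$ such that the following holds. Let $G_n$ be a locally sparse sequence of $k$-regular graphs with $k\ge3$, or a block model of degree $k\ge k_0$. For each fixed $\eps\in(0,1)$,
\[
10^{-5}\,\frac{kn}{\eps}\ \le\ \Price_\eps(G_n)\ \le\ 2\,\frac{kn}{\eps}
\]
for large $n$, with high probability in the random case.
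\end{theorem}

\paragraph{Proof.} Both statements are proved in Appendix~\ref{app:price}.

\subsection{Hubs Are Necessary}

One might hope to match this price with long-range edges spread evenly over the nodes. On block models of large degree this is impossible, even for a modest gain in curvature.

\begin{theorem}[Rewiring without hubs]\label{thm:hubs}
Let $\eta\in(0,1]$, and let $G_n$ be a block model of degree $k\ge64/\eta$. With high probability, the following holds for every rewiring $H$ of maximum degree at most $n^{1/9}$. If at least $kn/4$ kept edges have curvature at least $-2+\eta$, then
\[
|E(H)|\ \ge\ \sqrt\eta\;k^{3/2}\,n/900 .
\]
\end{theorem}

\paragraph{Proof.} See Appendix~\ref{app:hubs}.

\paragraph{Implication.}
Take $\eta=1$ and $k>\max\{k_0,(1800/\eps)^2\}$. Then every rewiring that attains $\Price_\eps(G_n)$ has a node of degree greater than $n^{1/9}$.

\section{Local Rewiring}

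Curvature-guided methods usually support a negatively curved edge by inserting edges near it \cite{topping,nguyen,fesser}. We now allow any number of such insertions.

\subsection{Curvature Controls Effective Resistance}

A \emph{form} on $H$ is a real function on oriented edges with $\omega(y,x)=-\omega(x,y)$. Put $\|\omega\|^2=\sum_e\omega(e)^2$, counting each edge once. Let $\mathcal Z(H)$ be the space of forms that sum to zero around every cycle of length at most five. It contains the gradient of every function. For an edge $e=xy$, put
\[
c_e=\frac{d_xd_y}{d_x+d_y}.
\]

\begin{theorem}[Resistance and Gauss--Bonnet inequalities]\label{thm:resistance}
For every graph $H$, every edge $e$ and every $\omega\in\mathcal Z(H)$,
\begin{equation}\label{eq:form}
\omega(e)^2\le\frac{3}{1+c_e(2+\kappa(e))}\,\|\omega\|^2 .
\end{equation}
Consequently, writing $R_{\rm eff}$ for effective resistance,
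\[
R_{\rm eff}(e)\le\frac{3}{1+c_e(2+\kappa(e))}
\qquad\text{and}\qquad
\dim\mathcal Z(H)\le\sum_{e}\frac{3}{1+c_e(2+\kappa(e))}.
\]
Both are equalities for trees and for complete graphs.
\end{theorem}

\paragraph{Proof.} See Appendix~\ref{app:resistance}.

\paragraph{Interpretation.}
Effective resistance is the other standard measure of over-squashing \cite{black}. The theorem says that an edge of high resistance between nodes of large degree must have curvature close to $-2$.

\subsection{Local Edits Cannot Remove Bottlenecks}

\begin{theorem}[Barrier for local rewiring]\label{thm:local}
Let $G$ be any graph with $n$ nodes, and let $N$ be its number of cycles of length at most $5r$. Let $H$ be an $r$-local rewiring that keeps $\ell>N$ edges. Then
\[
\min_{e\in E(H)}\kappa(e)\ \le\ -2+\frac{3n}{\ell-N},
\]
and the constant $3$ cannot be lowered. Moreover, for every $\eta>0$, at least $\ell-N-3n/\eta$ edges of $H$ have curvature below $-2+\eta$.
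\end{theorem}

\paragraph{Proof.} See Appendix~\ref{app:local}.

\paragraph{Implication.}
For random $k$-regular graphs and block models of degree $k$, we have $N=o(n)$ with high probability whenever $r=o(\log n)$. Every $r$-local supergraph then has minimum curvature at most $-2+6/k+o(1)$. It also has at least $\frac12|E(G)|-o(n)$ edges of curvature below $-2+12/k$. An algorithm that inserts edges until the curvature passes a fixed threshold above $-2+6/k$ must therefore join nodes at distance $\Omega(\log n)$ before it can stop.

\section{When Can Rewiring Flatten a Graph?}

A sequence $(G_n)$ is \emph{hyperfinite} \cite{elek} if for every $\delta>0$ there is $s$ such that, for large $n$, deleting at most $\delta n$ edges leaves components with at most $s$ nodes. Grids and bounded-degree planar graphs are hyperfinite, and expanders are not.

\begin{theorem}[Necessity and sufficiency]\label{thm:iff}
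For a sequence $(G_n)$ of bounded degree, the following are equivalent.
\begin{enumerate}
\item[(1)] $(G_n)$ is hyperfinite.
\item[(2)] For every $\delta>0$ there are rewirings with $O(n)$ edges that, for large $n$, delete at most $\delta n$ edges and have $\kappa\ge0$.
\item[(3)] The same holds with $\kappa\ge-o(1)$ in place of $\kappa\ge0$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Expanders]\label{cor:expander}
Fix $k$ and $h>0$. Let $G_n$ be $k$-regular, with at least $hk|U|$ edges leaving every set $U$ of at most $\sqrt n$ nodes. For fixed $\eps\in(0,1)$, the least number of edges in a supergraph of $G_n$ with $\kappa\ge-\eps$ lies between $(h^3/20-o(1))\,n/\eps$ and $kn/\eps$.
\end{corollary}

\paragraph{Proof.} Both statements are proved in Appendix~\ref{app:iff}.

\paragraph{Interpretation.}
Flattening at linear cost is possible only when the trivial method works: cut the input into bounded pieces and turn each piece into a clique.

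\section{Related Work}

\paragraph{Relation to prior work.}
The closest results are those of Salez \cite{salez}, M\"unch and Salez \cite{munchsalez}, and Hutchcroft and Lopez \cite{hl}, who show that non-negative curvature obstructs expansion in sparse graphs. We follow their route from couplings to overlap of random walks, and from overlap to small sets. To our knowledge, the removal of all degree assumptions, the explicit integral bound and the optimal dependence on $\eps$ and $k$ are new, as is Theorem~\ref{thm:resistance}. Appendix~\ref{app:related} gives details and further credits.

\section{Conclusion}

On sparse random inputs, curvature $-\eps$ costs $\Theta(|E|/\eps)$ edges. Virtual nodes reach this price by diluting negative curvature, and local edits cannot reach it at any price once the degree is large. For block models these conclusions do not depend on homophily or on label informativeness.

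Several questions remain. The constants in Theorem~\ref{thm:price} are not optimized. For $\eps=0$ we only place the price between orders $n\log\log n$ and $n^{3/2}$. We do not know whether a linear bound as in Theorem~\ref{thm:conservation}(a) holds for $2<k\le3$. Finally, the results concern the geometry of unweighted graphs, and they do not say that rewiring cannot improve accuracy.

\section*{Impact Statement}

This work is mathematical and uses no data. It may help practitioners avoid spending computation on curvature targets that cannot be met.

\newpage
\appendix

\section{Notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$G$, $H$, $F$ & Input graph, rewiring, bounded-degree subgraph of $H$\\
$n$, $m$ & Number of input nodes, number of edges of $H$\\
$d_x$, $N(x)$, $\dist$ & Degree, neighbors and distance in $H$\\
$e(A)$, $e(A,A')$ & Number of edges of $H$ inside $A$, and between $A$ and $A'$\\
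$\kappa$, $\rho$, $\Def$ & Edge curvature, negative curvature at a node, its total\\
$\mathcal Af(x)$ & $d_x^{-1}\sum_{y\in N(x)}(f(y)-f(x))$\\
\bottomrule
\end{tabular}
\end{center}

\section{Additional Background}

\subsection{Test Functions and Couplings}

If $xy$ is an edge and $f$ is $1$-Lipschitz with $f(y)-f(x)=1$, then $W_1(m_x,m_y)\ge m_yf-m_xf$. Hence
\begin{equation}\label{eq:dual}
\kappa(x,y)\le\mathcal Af(x)-\mathcal Af(y).
\end{equation}
The next lemma is a continuous-time form of a known device; compare \cite[Lemma 4]{munchsalez}.

\begin{lemma}\label{lem:coupling}
Let $\dist(x,y)=r\ge1$, and fix a geodesic $\Gamma$ from $x$ to $y$. There are jump rates $q(x',y')\ge0$ out of the pair $(x,y)$ such that:
\begin{enumerate}
\item the first coordinate jumps to each neighbor at rate $1/d_x$ and nowhere else, and the second does so at rate $1/d_y$;
\item $\sum q(x',y')\,(\dist(x',y')-r)\le-\sum_{e\in\Gamma}\kappa(e)$;
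\item jumps to distance exactly $r-1$ have total rate at least $1/d_x+1/d_y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Twice an optimal coupling of $m_x$ and $m_y$ satisfies 1 and 2, by the triangle inequality for $W_1$ along $\Gamma$. Let $x^*$ be the neighbor of $x$ on $\Gamma$. Replace each jump to $(x^*,y')$ with $y'\ne y$ by two jumps of the same rate, one to $(x^*,y)$ and one to $(x,y')$. This preserves 1. It preserves 2 because $-1+\dist(x,y')\le\dist(x^*,y')$. Now do the same for the neighbor $y^*$ of $y$ on $\Gamma$. The jumps to $(x^*,y)$ and $(x,y^*)$ then have rates $1/d_x$ and $1/d_y$.
\end{proof}

\subsection{Transport Across One Edge}\label{app:transport}

Fix an edge $xy$ with $a=d_x\le b=d_y$. Put $c=ab/(a+b)$, and let $t$ be the number of common neighbors. The positive part of $2(m_x-m_y)$ sits on the \emph{sources}, and the negative part on the \emph{sinks}:
\begin{itemize}
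\item The sources are $x$, of mass $1-1/b$; the common neighbors, of mass $1/a-1/b$ each; and the other nodes of $N(x)\setminus\{y\}$, of mass $1/a$ each.
\item The sinks are $y$, of mass $1-1/a$; and the nodes of $N(y)\setminus(N(x)\cup\{x\})$, of mass $1/b$ each.
\end{itemize}
Let $\pi$ be an optimal transport plan from sources to sinks. Since $W_1$ depends only on the difference of its arguments, $\pi$ has cost $2-\kappa(x,y)$. Define the \emph{gain} of a source $u$ and a sink $v$ over the route through $xy$ by
\[
g(u,v)=1+\mathbf 1\{u\ne x\}+\mathbf 1\{v\ne y\}-\dist(u,v)\ \ge0 .
\]
The source mass off $x$ is $1-1/a-t/b$, and the sink mass off $y$ is $1-1/b-t/b$. So the first three terms of $g$ have $\pi$-integral $4-2/c-3t/b$, and
\begin{equation}\label{eq:gain}
2+\kappa(x,y)=\frac2c+\frac{3t}{b}+\sum_{u,v}\pi(u,v)\,g(u,v).
\end{equation}
In particular $c(2+\kappa)\ge2$. A pair of positive gain has $u\ne x$ and is of exactly one of three kinds.
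\begin{itemize}
\item \emph{Square:} $v\ne y$ and $u,v$ are adjacent. Here $g=2$.
\item \emph{Pentagon:} $u$ is not a common neighbor, $v\ne y$ and $\dist(u,v)=2$. Here $g=1$. Fix a path $u,z,v$. Then $z\notin\{x,y\}$, since $v\notin N(x)$ and $u\notin N(y)$.
\item \emph{Degenerate:} $u$ is a common neighbor and $g=1$.
\end{itemize}

\subsection{Random Inputs}\label{app:random}

In a block model or a random regular graph there is a constant $K$ such that any $j=o(n)$ given pairs are all edges with probability at most $(K/n)^j$. For regular graphs this follows from the configuration model. Fix $\alpha>1$. The probability that some set of $i\le\sqrt n$ nodes spans at least $\alpha i$ edges is at most
\[
\binom ni\binom{i^2}{\lceil\alpha i\rceil}\Bigl(\frac Kn\Bigr)^{\lceil\alpha i\rceil}\le\bigl(C\,(i/n)^{\alpha-1}\bigr)^i ,
\]
with $C=C(K,\alpha)$. These bounds sum to $o(1)$, which gives local sparsity. Also, the expected number of cycles of length $j$ is at most $K^j$. So with high probability there are $o(n)$ cycles of length at most $5r$ when $r=o(\log n)$.

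\section{Additional Proofs}

\subsection{Proof of Theorem~\ref{thm:master}}\label{app:master}

Discard the isolated nodes of $H$. We prove both parts together. In part (ii), redefine $\rho(x)=\eps$ for all $x$. In both parts, $\kappa(x,y)\ge-\rho(x)$ for every edge $xy$. Put $\Def_A=\sum_{x\in A}d_x\rho(x)$ and $\Def=\Def_{V(H)}$, so that $\Def=2\eps m$ in part (ii). Let
\[
J=\lceil22B(1+\Delta/\theta)/\delta\rceil,\qquad\gamma=1/J .
\]

\paragraph{Step 1: a gap in the degrees.}
Let $d_x^+$ be the largest degree in $N(x)\cup\{x\}$. Put $L_0=J+\Delta$ and $L_{j+1}=L_j^4$. The $J$ intervals $(L_j,L_{j+1}]$ with $0\le j<J$ are disjoint. So for one of them, say $(L,L^4]$, the nodes with $d_x$ or $d_x^+$ in that interval have total degree at most $4m/J$. Partition the nodes into
\[
W=\{d_x^+\le L\},\qquad P=\{d_x\le L,\ d_x^+>L^4\},\qquad Q=\{d_x>L^4\},
\]
and a remainder $S$. The total degree of $S$ is at most $4m/J$.

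\paragraph{Step 2: neighbors of hubs pay in curvature.}
Let $x\in P$, and choose a neighbor $h\in Q$. Let $A_W=N(x)\cap W$ and $A_P=N(x)\cap P$. Define the $1$-Lipschitz function
\[
f(z)=\min\bigl\{2,\ \dist(z,A_W)-1,\ \dist(z,A_P\cup\{x\})\bigr\},
\]
where the distance to the empty set is infinite. Then $f(x)=0$. Also $f(h)=1$, because no node of $W$ is adjacent to $h$. We have $f=-1$ on $A_W$, $f\le0$ on $A_P$, and $f\le1$ on $N(x)$. Therefore
\[
\mathcal Af(x)\le1-(2|A_W|+|A_P|)/d_x .
\]
A ball of radius two around a node of $W$ has at most $1+L^2$ nodes, and so does a ball of radius one around a node of $P$. Hence $f=2$ outside a set of at most $(L+1)(1+L^2)\le2L^3$ nodes. Since $f\ge0$ on $N(h)$, we get $\mathcal Af(h)\ge1-4L^3/d_h\ge1-4/L$. Now \eqref{eq:dual} for the edge $xh$ gives
\[
2|A_W|+|A_P|\le d_x\rho(x)+4d_x/L .
\]
Summing over $x\in P$ yields $e(W,P)+e(P)\le\Def_P/2+4m/L$.

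An edge of $H$ that leaves $W$ ends in $P$ or in $S$. An edge of $F$ that is not inside $W$ is counted by $e(W,P)+e(P)$, or touches $S$, or touches $Q$. At most $\Delta|Q|\le2\Delta m/L^4\le m/J$ edges of $F$ touch $Q$. Thus
\begin{equation}\label{eq:boundary}
e(W,W^c)\le\frac{\Def_P}2+\frac{9m}J,\qquad
|E(F)|-e_F(W)\le\frac{\Def_P}2+\frac{9m}J .
\end{equation}

\paragraph{Step 3: a stopped walk.}
Run the continuous-time walk $X$ with generator $\mathcal A$. While it is at $x\in W$, stop it at rate $\theta/d_x+\gamma$. If it jumps out of $W$, stop it at once at the node where it lands. Let $\zeta$ be the stopping time, and let $\mu_x$ be the law of $X_\zeta$ when $X_0=x$. For $x\in W$ put
\[
\lambda(x)=\frac{\rho(x)}2+\gamma+\frac{|N(x)\setminus W|}{d_x},\qquad
v(x)=\mathbb E_x\int_0^\zeta\lambda(X_t)\,dt ,
\]
and put $v=0$ off $W$. Conditioning on the first event gives $(\theta/d_x+\gamma)v(x)-\mathcal Av(x)=\lambda(x)$ on $W$. Multiply by $d_x$ and sum over $W$. In $-\sum_{x\in W}d_x\mathcal Av(x)$, edges inside $W$ cancel and edges leaving $W$ contribute non-negative terms. With \eqref{eq:boundary} we obtain
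\begin{equation}\label{eq:occupation}
\theta\sum_{x\in W}v(x)\le\frac{\Def_W}2+2\gamma m+e(W,W^c)\le\frac{\Def}2+\frac{11m}J .
\end{equation}

\paragraph{Step 4: neighboring walks overlap.}
In part (i), put $\psi(0)=1$, $\psi(1)=p$, $\psi(2)=p/(2+\theta)$, and $\psi(r)=0$ for $r\ge3$. In part (ii), put $\psi(r)=\beta^r$. Let $\sigma_r=\psi(r)-\psi(r+1)\ge0$. In both parts, direct substitution shows
\begin{equation}\label{eq:convex}
\sigma_{r-1}-\sigma_r\ge\theta\,\psi(r)\qquad(r\ge1).
\end{equation}
In particular $\psi$ is convex. We claim that for adjacent $x,y\in W$,
\begin{equation}\label{eq:overlap}
\sum_z\min\{\mu_x(z),\mu_y(z)\}\ge\psi(1)\bigl(1-v(x)-v(y)\bigr).
\end{equation}

Move two walks $X,Y$ by the rates of Lemma~\ref{lem:coupling}, and give each its own stopping clock. This phase ends in \emph{success} if a jump makes their positions equal, inside or outside $W$. It ends in \emph{failure} if a clock rings, or if a jump leaves them distinct with at least one outside $W$. After success they move and stop together. After failure, a walk that has not stopped continues on its own. Each walk has the law described in Step 3. So the left side of \eqref{eq:overlap} is at least the probability of success.

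Consider a current position $(x,y)\in W^2$ at any distance $r\ge1$, and let $\xi=\sum q(x',y')(\dist(x',y')-r)$ be the drift. Then
\begin{equation}\label{eq:drift}
\sigma_r\,\xi\le\psi(1)\,\frac{\rho(x)+\rho(y)}2 .
\end{equation}
In part (i) there are three cases. For $r=1$, we have $\xi\le\min\{\rho(x),\rho(y)\}$ and $\sigma_1\le p$. For $r=2$, one edge of the geodesic touches $x$ and the other touches $y$, so $\xi\le\rho(x)+\rho(y)$, while $\sigma_2\le p/2$. For $r\ge3$, we have $\sigma_r=0$. In part (ii), $\xi\le\eps r$ and $r\sigma_r=\beta\cdot r(1-\beta)\beta^{r-1}\le\beta(1-\beta^r)\le\beta$.

By convexity, $\psi(r')-\psi(r)+\sigma_r(r'-r)\ge0$ for every $r'$. At $r'=r-1$ this expression equals $\sigma_{r-1}-\sigma_r$. Property 3 of Lemma~\ref{lem:coupling} and \eqref{eq:convex} therefore give
\[
\sum q(x',y')\bigl(\psi(\dist(x',y'))-\psi(r)\bigr)\ge-\sigma_r\xi+\Bigl(\frac\theta{d_x}+\frac\theta{d_y}\Bigr)\psi(r).
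\]
Let $\Psi$ equal $\psi(\dist(X,Y))$ during the phase, $1$ at success and $0$ at failure. The generator applied to $\Psi$ is the sum just bounded, minus two losses. The clocks cause a loss of $(\theta/d_x+\theta/d_y+2\gamma)\psi(r)$. Jumps that end in failure cause a further loss of at most $\psi(1)\,(|N(x)\setminus W|/d_x+|N(y)\setminus W|/d_y)$. The terms in $\theta$ cancel. By \eqref{eq:drift}, the generator applied to $\Psi$ is at least $-\psi(1)(\lambda(x)+\lambda(y))$.

The phase has finite expected length and ends no later than either walk stops. Dynkin's formula, started from an adjacent pair, now gives \eqref{eq:overlap}.

Sum \eqref{eq:overlap} over the edges of $F$ inside $W$. Each node lies on at most $\Delta$ of them. By \eqref{eq:boundary}, \eqref{eq:occupation} and the choice of $J$, the total overlap is at least
\begin{equation}\label{eq:total}
\psi(1)\Bigl(|E(F)|-\bigl(1+\tfrac\Delta\theta\bigr)\bigl(\tfrac{\Def}2+\tfrac{11m}J\bigr)\Bigr)
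\ge\psi(1)\Bigl(|E(F)|-\tfrac12\bigl(1+\tfrac\Delta\theta\bigr)\Def-\tfrac{\delta n}2\Bigr).
\end{equation}

\paragraph{Step 5: small sets.}
Put $T=\lceil2J\log(2\Delta/(\delta\psi(1)))\rceil$. Let $\nu_x(z)$ be the probability that the walk from $x$ stops at $z$ after at most $T$ jumps. The walk jumps at rate one and stops at rate at least $\gamma$. So $\mu_x-\nu_x$ is a non-negative measure of mass at most $(1+\gamma)^{-T}\le\delta\psi(1)/(2\Delta)$. Since $|E(F)|\le\Delta n/2$, replacing $\mu$ by $\nu$ lowers the total overlap by at most $\psi(1)\delta n/2$.

For a node $z$ and $t\in(0,1)$, let $U_{z,t}=\{x\in W\cap V(F):\nu_x(z)>t\}$. Each of its members is joined to $z$ by a path of length at most $T$ whose nodes all have degree at most $L$. Hence $|U_{z,t}|\le L^{T+1}$. If the degrees of $H$ are at most $D$, then also $|U_{z,t}|\le D^{T+1}$.

Give each non-empty set $U$ the weight $w_U=\sum_z\int_0^1\mathbf 1\{U_{z,t}=U\}\,dt$. The sets containing $x\in W\cap V(F)$ have total weight $\sum_z\nu_x(z)\le1$. The sets containing two such nodes $x,y$ have total weight $\sum_z\min\{\nu_x(z),\nu_y(z)\}$. So $\sum_Uw_Ue_F(U)$ is at least \eqref{eq:total} minus $\psi(1)\delta n/2$, which is the claimed bound.

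Finally, $J$ and $T$ are $O(B)$, with constants depending only on $\Delta,\theta,\delta$, and $L\le(J+\Delta)^{4^J}$. This gives both stated values of $s$. \qed

\subsection{Proof of Theorem~\ref{thm:conservation}}\label{app:conservation}

Apply Theorem~\ref{thm:master} to the kept subgraph $F$, with fixed $\theta$ and $\delta$. Since $B=o(\log\log n)$, we have $s=n^{o(1)}$. Local sparsity gives $\varphi_s(F)\le\alpha n$ for every $\alpha>1$ and large $n$. Letting $\alpha\downarrow1$ and $\delta\downarrow0$, the two parts of that theorem give
\[
\tfrac12\bigl(1+\tfrac\Delta\theta\bigr)\Def(H_n)\ge\Bigl(\frac k2-\frac1p\Bigr)n-o(n),\qquad
\bigl(1+\tfrac\Delta\theta\bigr)\eps_n|E(H_n)|\ge\Bigl(\frac k2-\frac1\beta\Bigr)n-o(n).
\]

For (a), take $\theta=(k-3)/6$. We have $1/p=2+\theta-1/(2+\theta)\le3/2+5\theta/4$, so $k/2-1/p\ge7(k-3)/24$. Also $1+\Delta/\theta\le7\Delta/(k-3)$.

For (b), take $\beta=4/(k+2)$, so that $\theta=(k-2)^2/(4(k+2))\ge(k-2)^2/(8\Delta)$. Then $k/2-1/\beta=(k-2)/4$ and $1+\Delta/\theta\le9\Delta^2/(k-2)^2$. Substituting proves both claims. \qed

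\subsection{Proofs of Proposition~\ref{prop:virtual} and Theorem~\ref{thm:price}}\label{app:price}

\begin{proof}[Proof of Proposition~\ref{prop:virtual}]
Add $j\ge1$ virtual nodes. All distances are then at most two. We use $\kappa\ge1-W_1(u_x,u_y)$.

For an edge $xy$ of $G$, the laws $u_x$ and $u_y$ share mass at least $j/(j+\Delta)$. So $W_1\le2\Delta/(j+\Delta)\le1+\Delta/(j+\Delta)$. For an edge $xh$ with $h$ virtual, let $d$ be the degree of $x$ in $G$. The mass of $u_x$ on virtual nodes is adjacent to all of $N(h)$, so $W_1\le1+d/(j+d)$. Hence $\kappa\ge-\Delta/(j+\Delta)$ everywhere. For $j=\lceil\Delta(1/\eps-1)\rceil$ this is at least $-\eps$, and the number of edges is at most $\Delta n/2+n(\Delta/\eps-\Delta+1)\le\Delta n/\eps$.

Now let the virtual nodes form a clique, with $j=\lceil\sqrt{2\Delta n}\,\rceil$, so that $\Delta\le j\le n$. Edges of $G$ have $W_1\le2\Delta/(j+\Delta)\le1$, and edges inside the clique clearly have $W_1\le1$. For an edge $xh$, leave mass $1/(n+j-1)$ in place at each of the $j+d-1$ common neighbors. This gives
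\[
W_1(u_x,u_h)\le1-\frac{j+d-1}{n+j-1}+\frac d{j+d}\le1 .
\]
The last step is trivial for $d=0$, and follows from $j^2\ge2\Delta n$ for $d\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
In the regular case the upper bound is Proposition~\ref{prop:virtual}. An optimal rewiring thus has $O(n)$ edges. Apply Theorem~\ref{thm:conservation}(b) with $3k/4$ in place of $k$, and with $\Delta=k$. Since $3k/4-2\ge k/12$, we get $\eps\Price_\eps\ge kn/62208-o(n)$.

In a block model, there are $(1+o(1))kn/2$ edges, and the empirical degree law converges in probability to Poisson$(k)$. Let $G'$ consist of the edges whose endpoints both have degree at most $2k$. For an absolute $k_0\ge8$ and all $k\ge k_0$, the graph $G'$ contains at least nine tenths of the edges with high probability. Proposition~\ref{prop:virtual} applied to $G'$ gives the upper bound. An optimal rewiring keeps at least $kn/4$ edges of $G'$. Theorem~\ref{thm:conservation}(b), with $k/2$ in place of $k$ and $\Delta=2k$, gives $\eps\Price_\eps\ge kn/9216-o(n)$.
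\end{proof}

\subsection{Proof of Theorem~\ref{thm:hubs}}\label{app:hubs}

Say that a graph $S$ \emph{spans} a pair of nodes if their distance in $S$ is at most four. We first show that, with high probability,
\begin{equation}\label{eq:span}
\text{every graph $S$ of maximum degree at most $n^{1/9}$ spans at most $2(|E(S)|+n)$ edges of $G_n$.}
\end{equation}
Let $K$ be the largest entry of $M$. With high probability $|E(G_n)|\le Kn$, so only graphs with $|E(S)|\le Kn$ matter. Such a graph has at most $2Kn$ non-isolated nodes outside $V(G_n)$, and we may name them in a fixed way.

Put $j=|E(S)|+n$. For a given $j$ there are at most $(Cn)^j$ graphs $S$, where $C=C(K)$. Each spans at most $n^{1+4/9}$ pairs in $V(G_n)$. The probability that $2j$ of these pairs are edges is at most $(eKn^{4/9}/(2j))^{2j}\le(Cn^{-10/9})^j$. A union bound over $S$ and $j\ge n$ proves \eqref{eq:span}.

Now let $H$ be as in the theorem. At most $kn/8$ kept edges have an endpoint of degree below $k/8$ in $H$. So at least $kn/8$ kept edges $xy$ have $\kappa\ge-2+\eta$ and $k/8\le a\le b$, in the notation of Appendix~\ref{app:transport}. Fix one, and note that $2/c\le4/a\le\eta/2$.

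Let $\pi'$ be the total mass of the squares and pentagons whose source is not a common neighbor. By \eqref{eq:gain},
\[
\frac\eta2\le\frac{3t}b+2t\Bigl(\frac1a-\frac1b\Bigr)+2\pi'\le\frac{3(t+a\pi')}a .
\]
On those pairs, $a\pi$ is a fractional matching between sources and sinks. So there are at least $a\pi'$ disjoint such pairs. Together with the $t$ common neighbors, taken singly, they form at least $\eta a/6\ge\eta k/48$ disjoint \emph{witnesses}, each with at most two nodes. For each witness, the edges that touch it contain a path of length at most four from $x$ to $y$.

Mark each node of $H$ independently with probability $q=\sqrt{48/(\eta k)}<1$. Let $S$ consist of the edges that touch a marked node. Some witness is fully marked with probability at least $1-1/e>1/2$, and then $S$ spans $xy$. Taking expectations over the marks in \eqref{eq:span} gives $kn/16\le4qm+2n$. Since $k\ge64$, we get $m\ge kn/(128q)\ge\sqrt\eta\,k^{3/2}n/900$. \qed

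\subsection{Proof of Theorem~\ref{thm:resistance}}\label{app:resistance}

Use the notation of Appendix~\ref{app:transport} for $e=xy$. We may assume $\omega(x,y)=1$. By \eqref{eq:gain}, inequality \eqref{eq:form} is equivalent to
\begin{equation}\label{eq:target}
\|\omega\|^2\ge1+\frac{ct}b+\frac c3\sum_{u,v}\pi(u,v)\,g(u,v).
\end{equation}
The edge $xy$ supplies the term $1$. We divide the other edges among short paths from $x$ to $y$. The values $\omega_i$ along any such path of length at most four sum to $1$. If the path receives shares $s_i>0$ of its edges, then Cauchy--Schwarz bounds its energy from below:
\[
\sum_is_i\omega_i^2\ge\Bigl(\sum_i1/s_i\Bigr)^{-1}.
\]

\paragraph{Squares.}
For a square of mass $\pi=\pi(u,v)>0$, give the path $x,u,v,y$ the shares $a\pi,\,2c\pi,\,b\pi$. Since $1/a+1/b=1/c$, its energy is at least $2c\pi/3$.

\paragraph{Pentagons.}
For a pentagon of mass $\pi>0$, give the path $x,u,z,v,y$ the shares $a\pi,\,c\pi,\,c\pi,\,b\pi$. Its energy is at least $c\pi/3$.

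\paragraph{Triangles.}
For a common neighbor $u$, let $\tau\in[0,1/a-1/b]$ be the mass of the degenerate pairs with source $u$. Give the path $x,u,y$ the shares $s=a/b+a\tau$ and $1$. Its energy is at least $s/(1+s)$, and we claim that
\[
\frac s{1+s}\ge\frac cb+\frac{c\tau}3 .
\]
The left side is concave in $\tau$, so it suffices to check the endpoints. At $\tau=0$ there is equality. At $\tau=1/a-1/b$ the claim reads $1/2\ge(2a+b)/(3(a+b))$, which holds because $a\le b$.

\paragraph{No edge is overused.}
These energies add up to at least the right side of \eqref{eq:target}. It remains to check that the shares of each edge sum to at most $1$.

Suppose $u$ is a common neighbor. The squares use at most $a(1/a-1/b-\tau)=1-s$ of the edge $xu$, and only the triangle uses $uy$. For any other source $u\ne x$, the edge $xu$ carries at most $a\cdot(1/a)=1$. For a sink $v\ne y$, the edge $vy$ carries at most $b\cdot(1/b)=1$.

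The middle edges of the paths avoid $x$ and $y$. In each square or pentagon, say that $u$ books a share $c\pi$ of the middle edge at $u$, and $v$ books a share $c\pi$ of the middle edge at $v$. In a square these are the same edge. An edge is booked only by its endpoints. In total a source books at most $c/a$, and a sink at most $c/b\le c/a$. So an edge carries at most $c/a+c/b=1$, unless it is booked by two sources $u$ and $u'$. In that case there are pentagons of positive mass with middle paths $u,u',v$ and $u',u,v'$. Sending some of this mass from $u$ to $v'$ and from $u'$ to $v$ instead would lower the cost. This contradicts the optimality of $\pi$, and \eqref{eq:form} follows.

\paragraph{Consequences.}
The resistance $R_{\rm eff}(e)$ is the maximum of $\omega(e)^2/\|\omega\|^2$ over non-zero gradients, which gives the first bound. Let $\Pi$ be the orthogonal projection onto $\mathcal Z(H)$. Its diagonal entry at $e$ is the maximum of the same ratio over $\mathcal Z(H)$, and its trace is $\dim\mathcal Z(H)$. This gives the second bound.

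On a tree, $c_e(2+\kappa(e))=2$ and $R_{\rm eff}(e)=1$. On the complete graph with $j$ nodes, $c_e=(j-1)/2$ and $\kappa=j/(j-1)$, so the bound equals $2/j=R_{\rm eff}(e)$. In both cases the sum is $|V|-1=\dim\mathcal Z$. \qed

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

Consider the forms on $G$ that vanish off the kept edges and sum to zero around every cycle of length at most $5r$. They form a space of dimension at least $\ell-N$.

For each edge of $H$, fix a path in $G$ of length at most $r$ between its endpoints. For a kept edge, use the edge itself. Summing a form $\omega$ along these paths defines a form $\hat\omega$ on $H$. A cycle of length at most five in $H$ becomes a closed walk of length at most $5r$ in $G$. That walk decomposes into backtracks and cycles of length at most $5r$, so $\hat\omega\in\mathcal Z(H)$. The map $\omega\mapsto\hat\omega$ is injective, since the two forms agree on kept edges. Theorem~\ref{thm:resistance} gives
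\[
\ell-N\le\sum_{e\in E(H)}\frac3{1+c_e(2+\kappa(e))}.
\]
Each term is at most $1$, because $c_e(2+\kappa(e))\ge2$. Also $\sum_e1/c_e=\sum_{xy\in E(H)}(1/d_x+1/d_y)\le n$. So the edges with $\kappa\ge-2+\eta$ contribute at most $3n/\eta$. This proves the last claim. Taking $\eta=2+\min_e\kappa(e)$ proves the first.

For sharpness, fix $i,j\ge3$. Take a hypergraph of girth greater than $5i$ in which every hyperedge has $i$ nodes and every node lies in $j$ hyperedges. Such hypergraphs exist because biregular bipartite graphs of arbitrarily large girth exist. Let $G$ consist of a path through each hyperedge, and let $H$ consist of a clique on each. Then $H$ is $(i-1)$-local, $N=0$, and $\ell=nj(i-1)/i$. By \eqref{eq:gain}, every edge of $H$ has
\[
2+\kappa=\frac{3i-2}{j(i-1)}=\Bigl(3-\frac2i\Bigr)\frac n\ell .
\]
Let $i\to\infty$. \qed

\subsection{Proofs of Theorem~\ref{thm:iff} and Corollary~\ref{cor:expander}}\label{app:iff}

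\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Given (1), delete at most $\delta n$ edges and turn each component into a clique. The result has at most $sn/2$ edges, all of positive curvature. So (2) holds. Clearly (2) implies (3).

Assume (3), fix $\delta\in(0,1)$, and let $F$ be the graph of kept edges on $V(G_n)$. Let $\Delta$ bound the degrees of $G_n$. Theorem~\ref{thm:master}(ii) with $\beta=1-\delta$ gives an $s$, independent of $n$, with
\[
|E(F)|-\varphi_s(F)\le(\Delta/2+1)\,\delta n+o(n).
\]
Take optimal weights $w_U$, and add weight on singletons so that every node has total weight exactly $1$. Give each set $U$ an independent exponential clock of rate $w_U$. Assign each node to the first set containing it whose clock rings. This partitions the nodes into parts of size at most $s$.

Suppose the sets that contain both ends of an edge have total weight $w$. The edge is then cut with probability $1-w/(2-w)\le2(1-w)$. So some partition cuts at most $2(|E(F)|-\varphi_s(F))$ edges of $F$, and hence at most $(\Delta+3)\delta n+o(n)$ edges of $G_n$. Since $\delta$ is arbitrary, (1) follows.
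\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:expander}]
The upper bound is Proposition~\ref{prop:virtual}, so an optimal supergraph has $m=O(n)$ edges. For bounded $s$ and large $n$, expansion gives $\varphi_s(G_n)\le(1-h)kn/2$. Apply Theorem~\ref{thm:master}(ii) with $F=G_n$, $\beta=1-h/2$ and arbitrarily small $\delta$. Here $\theta\ge h^2/4$, so $1+k/\theta\le5k/h^2$. Also $(1-h)/\beta\le1-h/2$. Hence $(5k/h^2)\,\eps m\ge hkn/4-o(n)$.
\end{proof}

\section{Related Work}\label{app:related}

\paragraph{Graph rewiring.}
Topping et al.\ \cite{topping} introduced curvature-guided rewiring against over-squashing. Variants use Ollivier curvature \cite{nguyen}, augmented Forman curvature \cite{fesser} and entropic curvature \cite{caich}. The last of these papers also notes that positive curvature and expansion conflict in sparse graphs. Tori et al.\ \cite{tori} question the empirical benefit of such methods. Manir and Oates \cite{manir} study termination and stability of one rewiring map. Our bounds concern the output graph, so they apply to any procedure that produces it.

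\paragraph{Curvature and expansion.}
Salez \cite{salez} answered a question of Milman, Naor and Ollivier. He showed that graphs with bounded average $d_x\log d_x$, and with asymptotically non-negative curvature on almost all edges, cannot be expanders. His proof uses compactness and gives no rate, and one virtual node makes that average diverge. M\"unch and Salez \cite{munchsalez} bound the conductance of a non-negatively curved graph of maximum degree $D$ by $O(\sqrt{D\log D/\log n})$. Hutchcroft and Lopez \cite{hl} turn total variation decay into partitions with small boundary. Our Step 5 and the standard rounding in Appendix~\ref{app:iff} follow that idea. Polynomial growth under non-negative curvature was proved for transitive graphs in \cite{bhm} and for all bounded-degree graphs in \cite{bai}. Those results are much stronger than Theorem~\ref{thm:master} when $H$ has bounded degree and $\kappa\ge0$, but they do not cover the rewirings studied here.

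\paragraph{Resistance and topology.}
Black et al.\ \cite{black} relate over-squashing to effective resistance. The trace argument in Theorem~\ref{thm:resistance} is the one behind Foster's identity for resistances; see \cite{lp}. Hehl and M\"unch \cite{hehl} use Ollivier curvature to bound the first Betti number of the complex obtained by filling short cycles, with sharp results under non-negative curvature. Our inequality is aimed at the opposite regime, where curvature is near $-2$. The random marking in Theorem~\ref{thm:hubs} adapts the sampling argument of Katz and Trevisan \cite{kt} for locally decodable codes.

\end{document}
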